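# A SHORT PROOF OF THE CUBIC CONVERGENCE OF THE MODIFIED LEVENBERG–MARQUARDT METHOD UNDER A LOCAL ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan's modified Levenberg–Marquardt method takes two steps with each Jacobian. Fan proved that its iterates converge cubically to a solution if they approach the solution set within a neighbourhood where the Jacobian is Lipschitz continuous and a local error bound holds. We give a short, self-contained proof for the original algorithm, including its acceptance test, its parameter update and all exponents $\delta\in[1,2]$. A gradient inequality for the reused Jacobian handles both steps at once. No singular value decomposition, matrix perturbation theory or trust region subproblem is needed.

*2020 Mathematics Subject Classification.* 65H10, 65K05, 90C30.

*Key words and phrases.* Levenberg–Marquardt method, local error bound, gradient inequality, cubic convergence.

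## 1. INTRODUCTION

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with Jacobian $J$, and suppose that the system

$$F(x)=0 \tag{1.1}$$

has a nonempty solution set $X^*$. All norms are 2-norms, and $N(x,b)$ is the closed ball with centre $x$ and radius $b$. At an iterate $x_k$ we write $F_k=F(x_k)$, $J_k=J(x_k)$ and $\rho_k=\|F_k\|$.

The Levenberg–Marquardt (LM) method [11, 12] uses the step $-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k$, which exists for $\lambda_k>0$ even if $J_k$ is singular. For a Lipschitz continuous Jacobian and $\lambda_k=\rho_k^2$, Yamashita and Fukushima [13] obtained local quadratic convergence with a local error bound in place of nonsingularity. Fan and Yuan [7] extended this to $\lambda_k=\rho_k^\delta$ with $\delta\in[1,2]$. Later work is surveyed in [10].

Fan [4] added a second step with the same matrix and proved cubic convergence under the same local conditions [4, Theorem 3.6]. That proof divides the singular value decomposition of $J_k$ into three blocks and controls them by perturbation theory. It then estimates three projections of each of two residuals. A further argument, based on trust region subproblems, bounds the LM parameter. The result has been extended to several steps [5], to a line search on the second step [6] and to Hölderian error bounds [14]. As far as we know, these extensions retain the singular value analysis.

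We derive Fan's theorem from the estimate

$$\|F(z)\|\le C\|J_k^TF(z)\|, \tag{1.2}$$

which holds under the local conditions when $\rho_k$ is small and $\|z-x_k\|=O(\rho_k)$. Applied at the start of a step, (1.2) shows that the predicted reduction is accurate. Applied at the end, it shows that the step multiplies the residual norm by $O(\lambda_k+\rho_k)$. Neither argument distinguishes the first step from the second.

Two ingredients come from the theory of the one-step method. We bound the step by comparing it with the displacement to a nearest solution, as in [13]. We obtain a rate by combining the normal equations with a lower bound on the gradient, an idea found in Fischer [9] and in Behling, Gonçalves and Santos [3]; see also [8, Lemma 7]. With $J(z)$ in place of $J_k$, (1.2) is a Łojasiewicz gradient inequality, and such inequalities are used for LM methods in [2]. Our contribution is to make these estimates at an arbitrary nearby point $z$, with $J_k$ held fixed and every remainder proportional to $\|F(z)\|$. In this form they can be composed, and they also settle the acceptance test.

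Section 2 recalls the algorithm, and Section 3 proves the theorem. The separate global convergence result [4, Theorem 2.3] is neither used nor reproved.

## 2. THE MODIFIED LM ALGORITHM

### 2.1. The step and its predicted reduction

Given $x_k$ and $\lambda_k>0$, define the step from a point $z$ by

$$D_k(z)=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF(z).$$

Thus $d=D_k(z)$ minimizes $\|F(z)+J_kd\|^2+\lambda_k\|d\|^2$ and satisfies the normal equations

$$J_k^T\big(F(z)+J_kd\big)=-\lambda_kd. \tag{2.1}$$

The actual and predicted reductions of this step are

$$A_k(z)=\|F(z)\|^2-\|F(z+d)\|^2,\qquad P_k(z)=\|F(z)\|^2-\|F(z)+J_kd\|^2.$$

Expanding the squared norm of $F(z)=(F(z)+J_kd)-J_kd$ and using (2.1) gives

$$P_k(z)=\|J_kd\|^2+2\lambda_k\|d\|^2\ge0. \tag{2.2}$$

### 2.2. The algorithm

In this notation, Algorithm 2.1 of [4] reads as follows.

**Algorithm 2.1** (Fan).

*Step 1.* Choose $x_1\in\mathbb R^n$, $\mu_1>m>0$, $0<p_0\le p_1\le p_2<1$ and $\delta\in[1,2]$. Put $k=1$.

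*Step 2.* Stop if $J_k^TF_k=0$. Otherwise put

$$\lambda_k=\mu_k\rho_k^\delta,\qquad y_k=x_k+D_k(x_k),\qquad s_k=D_k(x_k)+D_k(y_k).$$

*Step 3.* Form the ratio

$$r_k=\frac{A_k(x_k)+A_k(y_k)}{P_k(x_k)+P_k(y_k)}. \tag{2.3}$$

Put $x_{k+1}=x_k+s_k$ if $r_k\ge p_0$, and $x_{k+1}=x_k$ otherwise.

*Step 4.* Put

$$\mu_{k+1}=\begin{cases}4\mu_k,& r_k<p_1,\\ \mu_k,& p_1\le r_k\le p_2,\\ \max\{\mu_k/4,m\},& r_k>p_2.\end{cases}$$

Increase $k$ by one and return to Step 2.

The numerator of (2.3) telescopes to $\|F_k\|^2-\|F(x_k+s_k)\|^2$, which is $Ared_k$ in [4]. The denominator is $Pred_k$ of [4, (2.10)], and it is positive by (2.2) because $D_k(x_k)\ne0$. Note that $\mu_k\ge m$ for all $k$.

## 3. CUBIC CONVERGENCE OF THE ALGORITHM

Since we are proving a rate, we take the sequence $\{x_k\}$ to be infinite. In particular, $\rho_k>0$. The conditions on $F$ are those of [4].

**Assumption 3.1.** The map $F$ is continuously differentiable, and there are $x^*\in X^*$ and $b_1,c_1,L_1>0$ such that, for all $x,y\in N(x^*,b_1)$,

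$$\|F(x)\|\ge c_1\operatorname{dist}(x,X^*), \tag{3.1}$$

$$\|J(y)-J(x)\|\le L_1\|y-x\|. \tag{3.2}$$

Let $L_2$ be the maximum of $\|J\|$ on $N(x^*,b_1)$. It is a Lipschitz constant for $F$ on that ball.

Section 3 of [4] also has the standing hypothesis that the iterates approach $X^*$ and stay near $x^*$. We use it in the form

$$\operatorname{dist}(x_k,X^*)\to0,\qquad x_k\in N(x^*,b)\ \text{ for all large }k, \tag{3.3}$$

where $b<b_1$ is fixed. The lemmas of [4] take $b=b_1/2$ and also assume $y_k\in N(x^*,b)$, which we do not need.

**Notation.** Consider an iteration with $x_k\in N(x^*,b)$. We write $\alpha\lesssim\beta$ if $\alpha\le C\beta$ whenever $\rho_k\le\varepsilon$, where $C,\varepsilon>0$ are independent of $k$ and $\mu_k$. A point $z$, which may depend on $k$, is called *close* if $\|z-x_k\|\lesssim\rho_k$. In statements about a close point, the constants may depend on those in this bound. Throughout the proofs, $\rho_k$ is taken sufficiently small.

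Close points lie in $N(x^*,b_1)$ because $b<b_1$. If $z$ and $w$ are close, then (3.2) gives $\|J-J_k\|\lesssim\rho_k$ on the segment between them. Integrating along this segment yields

$$\|F(w)-F(z)-J_k(w-z)\|\lesssim\rho_k\|w-z\|. \tag{3.4}$$

### 3.1. Properties of a single step

The first lemma bounds the step and proves (1.2). It contains our only direct use of the error bound.

**Lemma 3.2.** *Let Assumption 3.1 hold, let $z$ be close, and put $d=D_k(z)$. Then*

$$\|d\|\lesssim\|F(z)\|\lesssim\|J_k^TF(z)\|, \tag{3.5}$$

*and $z+d$ is close.*

*Proof.* We have $\|F(z)\|\le\rho_k+L_2\|z-x_k\|\lesssim\rho_k$. Let $z+u$ be a point of $X^*$ nearest to $z$. By (3.1), $\|u\|\lesssim\|F(z)\|$, so $z+u$ is close. Since $F(z+u)=0$, (3.4) shows that $v=F(z)+J_ku$ satisfies

$$\|v\|\lesssim\rho_k\|F(z)\|.$$

As $\delta\le2$, we have $\lambda_k\ge m\rho_k^2$. The minimizing property of $d$ therefore gives

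$$\|d\|^2\le\lambda_k^{-1}\|v\|^2+\|u\|^2\lesssim\|F(z)\|^2.$$

This proves the first inequality and shows that $z+d$ is close. For small $\rho_k$ we also have

$$\|F(z)\|^2=v^TF(z)-u^TJ_k^TF(z)\le\tfrac12\|F(z)\|^2+\|u\|\,\|J_k^TF(z)\|.$$

The second inequality follows because $\|u\|\lesssim\|F(z)\|$. $\square$

Since $z+d$ is close, (3.4) applies to the step itself:

$$F(z+d)=F(z)+J_kd+e,\qquad\|e\|\lesssim\rho_k\|d\|. \tag{3.6}$$

### 3.2. Behaviour of the LM parameter

We first use (3.5) at the start of a step.

**Lemma 3.3.** *Under the hypotheses of Lemma 3.2,*

$$\|F(z)\|\,\|d\|\lesssim P_k(z)\qquad\text{and}\qquad|A_k(z)-P_k(z)|\lesssim\rho_kP_k(z). \tag{3.7}$$

*Proof.* By (3.5) and (2.1),

$$\|d\|\lesssim\|F(z)\|\lesssim\|J_k^TJ_kd+\lambda_kd\|\lesssim\max\{\|J_kd\|,\ \lambda_k\|d\|\}.$$

If the maximum is $\|J_kd\|$, then $\|F(z)\|\|d\|\lesssim\|J_kd\|^2$. Otherwise $\|F(z)\|\|d\|\lesssim\lambda_k\|d\|^2$. In both cases (2.2) gives the first estimate.

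Next, $\|F(z)+J_kd\|\le\|F(z)\|$ by (2.2), and $\|e\|\lesssim\|F(z)\|$ by (3.5) and (3.6). Hence (3.6) gives

$$|A_k(z)-P_k(z)|\le\|e\|\big(2\|F(z)+J_kd\|+\|e\|\big)\lesssim\rho_k\|d\|\,\|F(z)\|\lesssim\rho_kP_k(z).\qquad\square$$

The point $x_k$ is close, so Lemma 3.2 shows in turn that $y_k$ and $x_k+s_k$ are close. Adding the second estimate of (3.7) for $z=x_k$ and $z=y_k$, we obtain

$$|r_k-1|\lesssim\rho_k.$$

Now assume (3.3). For large $k$, a solution nearest to $x_k$ lies in $N(x^*,b_1)$, so $\rho_k\le L_2\operatorname{dist}(x_k,X^*)\to0$. Thus $r_k>p_2$ from some index on. Steps 3 and 4, together with $\delta\ge1$, give

$$x_{k+1}=x_k+s_k,\qquad\mu_k=m,\qquad\lambda_k\le m\rho_k\qquad\text{for all large }k. \tag{3.8}$$

### 3.3. Cubic convergence of the iterates

We now use (3.5) at the end of a step.

**Lemma 3.4.** *Under the hypotheses of Lemma 3.2,*

$$\|F(z+d)\|\lesssim(\lambda_k+\rho_k)\|F(z)\|.$$

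*Proof.* Apply (3.5) at the close point $z+d$, and then use (3.6) and (2.1):

$$\|F(z+d)\|\lesssim\|J_k^TF(z+d)\|=\|J_k^Te-\lambda_kd\|\lesssim(\lambda_k+\rho_k)\|d\|.$$

Finally, $\|d\|\lesssim\|F(z)\|$ by (3.5). $\square$

Assume (3.3) and let $k$ be large. By (3.8) and Lemma 3.4, applied at $y_k$ and at $x_k$,

$$\rho_{k+1}\lesssim\rho_k\|F(y_k)\|\lesssim\rho_k^3.$$

In particular, $\rho_{k+1}\le\rho_k/2$ eventually. Also $\|s_k\|\lesssim\rho_k$, since $x_k+s_k$ is close. The steps are therefore summable, and $x_k$ converges to a point $\hat x\in N(x^*,b)$ with $F(\hat x)=0$. Since $\rho_k\le L_2\|x_k-\hat x\|$,

$$\|x_{k+1}-\hat x\|\le\sum_{j>k}\|s_j\|\lesssim\rho_{k+1}\lesssim\rho_k^3\lesssim\|x_k-\hat x\|^3.$$

This completes the proof of Fan's theorem.

**Theorem 3.5** ([4, Theorem 3.6]). *Let Assumption 3.1 hold, and let Algorithm 2.1 generate an infinite sequence $\{x_k\}$ satisfying (3.3). Then $\{x_k\}$ converges to a solution $\hat x$ of (1.1), and there is a constant $C$ such that, for all large $k$,*

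$$\|x_{k+1}-\hat x\|\le C\|x_k-\hat x\|^3\qquad\text{and}\qquad\|F_{k+1}\|\le C\|F_k\|^3.$$

As a supplement, the same estimates show that (3.3) holds automatically if $x^*$ is a cluster point. We use the standard finite-length argument for gradient inequalities (see [1]).

**Corollary 3.6.** *Let Assumption 3.1 hold. If $x^*$ is a cluster point of an infinite sequence generated by Algorithm 2.1, then the sequence converges cubically to $x^*$.*

*Proof.* Take $b=b_1/2$. Lemmas 3.2 and 3.3 do not use (3.3). For a close point $z$ and $d=D_k(z)$, (3.7) gives

$$\|F(z)\|\,\|d\|\lesssim A_k(z)\le2\|F(z)\|\big(\|F(z)\|-\|F(z+d)\|\big).$$

Hence $\|d\|\lesssim\|F(z)\|-\|F(z+d)\|$; if $F(z)=0$, both sides vanish. Adding this for $z=x_k$ and $z=y_k$, we find $C,\varepsilon>0$ such that

$$\|x_{k+1}-x_k\|\le C(\rho_k-\rho_{k+1})$$

whenever $x_k\in N(x^*,b)$ and $\rho_k\le\varepsilon$. For a rejected step this inequality is trivial.

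Choose $j$ with $\rho_j\le\varepsilon$ and $\eta_j:=\|x_j-x^*\|+C\rho_j\le b$. Induction and telescoping give $\rho_k\le\rho_j$ and $\|x_k-x^*\|\le\eta_j$ for all $k\ge j$. Because $x^*$ is a cluster point, $\eta_j$ can be made arbitrarily small. Thus $x_k\to x^*$, and Theorem 3.5 applies. $\square$
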